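# Exact rates and efficiency for the interval probabilities of the Good–Gaskins density estimate

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A density $f_0$ on the line is estimated from $N$ independent observations by maximizing the log likelihood less $4\alpha\int\gamma'^2+\beta\int\gamma''^2$, where $\gamma$ is the square root of the density. Good & Gaskins argued heuristically that the resulting probabilities of intervals are consistent. We find the exact order of their largest error. For fixed weights and every $f_0$ with finite penalty it is $N^{-1/2}+\int\min(f_0,\epsilon_N)$, where $\epsilon_N=N^{-3/4}$ if $\beta>0$ and $\epsilon_N=N^{-1/2}$ if $\beta=0<\alpha$. In the first case the estimated distribution function is asymptotically efficient if and only if the set where $f_0>\epsilon$ has measure $o(\epsilon^{-1/3})$ as $\epsilon\to0$. In the second case it is never efficient. The theorem extends to higher derivatives and, under stated conditions, to weights that vary with $N$. An explicit correction gives a density estimate which, for fixed weights, is efficient whenever $f_0$ has finite penalty.

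## 1. INTRODUCTION

A density estimate is often integrated to obtain probabilities. The sample proportions estimate these with an error of order $N^{-1/2}$, and one would like to know whether smoothing loses any of this accuracy.

Good & Gaskins (1971, § 3) stated, as a 'plausible theorem', that their penalized likelihood estimate gives consistent probabilities for intervals. They assumed that the true density has finite penalty and that the admissible densities satisfy $\int f(\log f)^2<\infty$. We treat the univariate penalties that they used, together with the analogues of higher order. We drop the second assumption and replace consistency by matching upper and lower bounds, with a necessary and sufficient condition for efficiency.

The results rest on an identity which shows that the estimate removes probability from each region in proportion to the roughness incurred there, and redistributes it in proportion to the density. Sampling noise produces about the same roughness in every short interval that contains observations. Probability is therefore moved from the tails to the centre. We determine the order of this transfer in § 3 and reverse it in § 6. Earlier work is discussed in § 4.

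## 2. THE ESTIMATE AND A BASIC IDENTITY

Let $x_1,\dots,x_N$ $(N\ge3)$ be independent with density $f_0=\gamma_0^2$, where $\gamma_0\ge0$. Fix an integer $m\ge1$, and let $H^m$ be the Sobolev space of functions on the line whose derivatives of orders $0,\dots,m$ are of integrable square. Take nonrandom weights $\alpha_1,\dots,\alpha_m\ge0$, with $\alpha_m>0$, which may depend on $N$. Put
$$
r(\gamma)=\sum_{k=1}^m\alpha_k(\gamma^{(k)})^2,\qquad \Phi(\gamma)=\int r(\gamma),\qquad \omega(\gamma)=2\sum_i\log\gamma(x_i)-\Phi(\gamma).
$$
The penalty of Good & Gaskins has $\alpha_1=4\alpha$ and $\alpha_2=\beta$, with $m=2$ if $\beta>0$ and $m=1$ if $\beta=0$. Their condition $\Phi(\gamma_0)<\infty$ means that $\gamma_0\in H^m$.

The estimate is $\hat f=\hat\gamma^2$, where $\hat\gamma$ maximizes $\omega$ over the cone $\mathcal C$ of nonnegative functions in $H^m$, subject to $\int\gamma^2=1$. Everything below also holds if $\mathcal C$ requires nonnegativity only at the observations. Write $\hat\Phi=\Phi(\hat\gamma)$.

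The true, empirical and estimated distributions are $P_0,P_N,\hat P$, with distribution functions $F_0,F_N,\hat F$, and $P\psi$ means $\int\psi\,dP$. We write $\|\cdot\|$ for the $L^2$ norm and $|U|$ for Lebesgue measure. The positive constants $c$ and $C$ depend only on $m$ and may change from line to line. The symbols $O$ and $o$ may also depend on $f_0$, on the sequence of weights and on fixed test functions.

Define
$$
s=\sum_k\alpha_k,\qquad h=\max_k(\alpha_k/N)^{1/(2k)},\qquad D(U)=\int_U\min(Nf_0,h^{-1}),\qquad D=D(\mathbb R). \tag{1}
$$
The length $h$ plays the part of a window width. We shall also use $q(v)=Nv^2+r(v)$ and
$$
B(u,v)=\sum_k\alpha_k\int u^{(k)}v^{(k)},\qquad
R_\psi(u,v)=\sum_k\alpha_k\int u^{(k)}\{(\psi v)^{(k)}-\psi v^{(k)}\}.
$$
A *multiplier* is a bounded smooth function whose derivatives are all bounded.

**LEMMA 1.** *The estimate exists and is unique, and $\theta=N/(N-\hat\Phi)$ lies in $[1,C]$. The function $u=\hat\gamma/\sqrt\theta$ is positive at the observations and satisfies*
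$$
\sum_i v(x_i)/u(x_i)\le N\int uv+\theta B(u,v)\qquad(v\in\mathcal C). \tag{2}
$$
*The two sides are equal when $v=\psi u$, for any multiplier $\psi$.*

The proof is in Appendix B. Taking $v=\psi u$ gives the identity
$$
NP_N\psi=(N-\hat\Phi)\hat P\psi+\int\psi\,r(\hat\gamma)+R_\psi(\hat\gamma,\hat\gamma). \tag{3}
$$
Now
$$
\tilde f=(1-\hat\Phi/N)\hat f+r(\hat\gamma)/N=u^2+r(\hat\gamma)/N \tag{4}
$$
is a probability density. If $\tilde P$ and $\tilde F$ denote its distribution and distribution function, (3) says that
$$
N(P_N-\tilde P)\psi=R_\psi(\hat\gamma,\hat\gamma). \tag{5}
$$
The right side involves only the region in which $\psi$ varies.

## 3. ACCURACY OF THE INTERVAL PROBABILITIES

We assume that, as $N\to\infty$,
$$
h\to0,\qquad Nh\to\infty, \tag{6}
$$
and that one of the following holds:

- **(H1)** $\gamma_0\in H^m$ and $sh=O(1)$;
- **(H2)** $\gamma_0\in H^{2m}$ and $\gamma_0>0$ everywhere.

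For fixed weights (6) is automatic, and (H1) is just finiteness of the penalty. Condition (H1) also allows weights as large as $O(N^{1/(2m+1)})$, the usual order for estimating a density with $m$ derivatives. Put
$$
\Delta_N=\sup_J\Big|\int_J(\hat f-f_0)\Big|,\qquad
\delta_N=\frac{D+s}{N}=\int\min\Big(f_0,\frac1{Nh}\Big)+\frac sN,
$$
the supremum being over all intervals. We say that $\Delta_N$ has *exact order* $a_N$ if $E\Delta_N=O(a_N)$ and $a_N/\Delta_N=O_p(1)$. We call $\hat F$ *efficient* if $\sqrt N\|\hat F-F_N\|_\infty\to0$ in probability.

**THEOREM 1.** *Assume (6) and either (H1) or (H2).*

*(i) The error $\Delta_N$ has exact order $N^{-1/2}+\delta_N$, and this tends to zero.*

*(ii) The following are equivalent: (a) $\sqrt N\delta_N\to0$; (b) $\hat F$ is efficient; (c) $\sqrt N(\hat F-F_0)$ converges in law, in the supremum norm, to $\mathbb B\circ F_0$, where $\mathbb B$ is a Brownian bridge.*

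*(iii) Suppose that (H1) holds and $|\{f_0>0\}|=\infty$. Then $cD\le\hat\Phi\le CD$ with probability tending to one, and for each fixed bounded interval $J$,*
$$
\hat P(J)=P_N(J)+\frac{\hat\Phi}{N}\{P_0(J)+o_p(1)\}+o_p(N^{-1/2}).
$$

We use three lemmas, proved in Appendices C, D and E. Throughout, $e=u-\gamma_0$.

**LEMMA 2.** *Let $\gamma_0\in H^m$. The variable $\hat\Phi+\int q(e)$ is at most $C\{D+\Phi(\gamma_0)\}$, both in expectation and with probability at least $1-C/D$. If $h\to0$ and $J$ is a fixed bounded interval, then $E\int_Jq(e)=O(h^{-1}+s)$. This improves to $O(h^{-1}+s^2/N)$ when $\gamma_0\in H^{2m}$.*

**LEMMA 3.** *Assume (6). Under (H1), $E\|\tilde F-F_N\|_\infty=o(N^{-1/2})$. Under (H2) there is a random function $\Gamma$, vanishing at $-\infty$ and with total variation $O(s/N)$ uniformly in the sample, such that $E\|\tilde F-F_N-\Gamma\|_\infty=o(N^{-1/2}+s/N)$.*

**LEMMA 4.** *Let $U$ be closed, with $D(U)>0$, and let $U^h$ be the set of points within distance $h$ of $U$. Then $\int_{U^h}r(\hat\gamma)\ge cD(U)$ with probability at least $1-C/D(U)$.*

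**Proof of Theorem 1.** We have $\Phi(\gamma_0)=O(s)$. Also, by (1) and (6),
$$
Nh^{2m}\le s\le mNh^2\quad(h\le1),\qquad hD(U)\to|U\cap\{f_0>0\}|. \tag{7}
$$
Thus $D\to\infty$ and $s/N\to0$, while $D/N\to0$ by dominated convergence. Under (H1), $s^3\le mN(sh)^2$, so that $s=O(N^{1/3})$.

*Step 1: the upper bound.* By (4), $\int|\hat f-\tilde f|\le2\hat\Phi/N$. Lemmas 2 and 3 therefore give a function $\Gamma_N$, vanishing at $-\infty$, for which
$$
E\|\hat F-F_N-\Gamma_N\|_\infty=o(N^{-1/2}+\delta_N),\qquad E\,\mathrm{TV}(\Gamma_N)=O(\delta_N), \tag{8}
$$
where TV denotes total variation. Since $\Delta_N\le2\|\hat F-F_0\|_\infty$ and $E\|F_N-F_0\|_\infty=O(N^{-1/2})$, the upper bound in (i) follows. Equation (8) also shows that (a) implies (b), and Donsker's theorem shows that (b) implies (c).

*Step 2: a test function that detects the bias.* Take any subsequence along which $\sqrt N\delta_N$ is bounded away from zero. We shall find a further subsequence, a constant $c_0>0$ and a fixed multiplier $\psi$, with $\psi'$ of compact support, such that
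$$
\operatorname{pr}\{(P_N-\hat P)\psi\ge c_0\delta_N\}\to1. \tag{9}
$$
Rewrite (3) as
$$
(N/\theta)(P_N-\hat P)\psi=\int\psi\,r(\hat\gamma)+R_\psi(\hat\gamma,\hat\gamma)-\hat\Phi P_N\psi=\theta B(u,\psi u)-\hat\Phi P_N\psi. \tag{10}
$$
We may suppose that either $s=o(D)$ or $D=O(s)$. Under (H1) only the first case can occur, because $s=o(\sqrt N)$.

Suppose first that $s=o(D)$. Given $\epsilon>0$, we choose a closed set $U$ and a multiplier $\psi$, with $0\le\psi\le1$ and with $\psi=1$ on $U^h$ for all small $h$, such that
$$
D(U)/D\to\sigma>0,\qquad P_0\psi\le\epsilon\sigma. \tag{11}
$$
To do this, let $\ell=|\{f_0>0\}|$. If $\ell=\infty$, take $U=\{|x|\ge a\}$ and let $\psi$ vanish on $\{|x|\le a-2\}$. Then $\sigma=1$ by (7), and (11) holds for large $a$. If $\ell<\infty$, note that $f_0$ is continuous and tends to zero at infinity. Hence $0<f_0<\epsilon/(3\ell)$ on some bounded open interval $J$. Take $U$ to be its closed middle third and let $\psi$ have support in $J$. Then $\sigma=|J|/(3\ell)$, and (11) again holds.

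Since $\|\hat\gamma\|=1$, Plancherel's theorem and Hölder's inequality give $\|\hat\gamma^{(i)}\|\le\|\hat\gamma^{(k)}\|^{i/k}$ for $0\le i<k$. Therefore, for every $\eta>0$,
$$
|R_\psi(\hat\gamma,\hat\gamma)|\le C_\psi\sum_k\sum_{0\le i<k}\alpha_k\|\hat\gamma^{(k)}\|^{1+i/k}\le\eta\hat\Phi+C_{\psi,\eta}\,s .
$$
By Lemma 2 the left side is $o_p(D)$. Lemmas 2 and 4 and the law of large numbers show that, with probability tending to one,
$$
\int\psi\,r(\hat\gamma)\ge c\sigma D,\qquad \hat\Phi\le CD,\qquad P_N\psi\le2\epsilon\sigma .
$$
The constants do not depend on $\epsilon$, so we may take $\epsilon=c/(4C)$. Then (10) exceeds $c\sigma D/4$ with probability tending to one, which proves (9).

Suppose next that $D=O(s)$, so that (H2) holds. Now $hD\to\infty$, whence $h^{-1}=o(s)$. Put
$$
\mathcal A\gamma=\sum_k(-1)^k\alpha_k\gamma^{(2k)}. \tag{12}
$$
Pass to a subsequence along which each $\alpha_k/s$ converges, and let $\bar{\mathcal A}$ be the operator with the limiting coefficients. Its Fourier symbol is a nonconstant polynomial, so it has no eigenfunction in $L^2$. Since $\gamma_0>0$, the integrable functions $f_0$ and $\gamma_0\bar{\mathcal A}\gamma_0$ are linearly independent. There is thus a smooth $\psi$, supported in a bounded interval $J$, with
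$$
\int\psi f_0=0,\qquad\int\psi\gamma_0\bar{\mathcal A}\gamma_0=1 .
$$
Partial integration gives $B(\gamma_0,\psi\gamma_0)\sim s$. By Lemma 2, $\int_Jq(e)=o_p(s)$. Schwarz's inequality and (A3) of Appendix A then give
$$
|B(u,\psi u)-B(\gamma_0,\psi\gamma_0)|=O\Big[\Big\{s\int_Jq(e)\Big\}^{1/2}+\int_Jq(e)\Big]=o_p(s).
$$
Also $\hat\Phi=O_p(s)$ and $P_N\psi=o_p(1)$. Hence (10) equals $\theta s\{1+o_p(1)\}$, and (9) follows.

*Step 3: necessity in (ii).* If (c) holds, then for each $\psi$ of the above kind the variables
$$
\sqrt N(\hat P-P_0)\psi=-\int\sqrt N(\hat F-F_0)\psi'\quad\text{and}\quad\sqrt N(P_N-P_0)\psi
$$
have the same limiting law. If (a) fails, (9) shows that along a subsequence the second exceeds the first by at least a fixed positive amount, with probability tending to one. These statements are incompatible.

*Step 4: the lower bound.* It suffices that every subsequence have a further subsequence along which $(N^{-1/2}+\delta_N)/\Delta_N=O_p(1)$. If $\sqrt N\delta_N\to\infty$, this follows from (9), because $(P_N-P_0)\psi=O_p(N^{-1/2})$ and $|(\hat P-P_0)\psi|\le\Delta_N\int|\psi'|$.

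Suppose instead that $\sqrt N\delta_N$ is bounded. Given $\epsilon>0$, use (8) to choose $a$ such that $\sqrt N\,\mathrm{TV}(\Gamma_N)\le a$ with probability at least $1-\epsilon$. Divide the line into $n$ intervals $J_i$ of equal $P_0$-probability. The sum $\sum_i\sqrt N|(P_N-P_0)(J_i)|$ converges in law to $\sum_i|\mathbb B(i/n)-\mathbb B\{(i-1)/n\}|$. For a large fixed $n$ this limit exceeds $a+2$ with probability greater than $1-\epsilon$. By (8),
$$
n\sqrt N\Delta_N\ge\sum_i\sqrt N|(\hat P-P_0)(J_i)|\ge1
$$
with probability at least $1-2\epsilon-o(1)$. This completes (i).

*Step 5: part (iii).* Here $s=O(h^{-1})=o(D)$, so Lemmas 2 and 4 give the bounds for $\hat\Phi$. By (4),
$$
\hat P(J)-\tilde P(J)=N^{-1}\Big\{\hat\Phi\hat P(J)-\int_Jr(\hat\gamma)\Big\}.
$$
By Lemma 2, $\int_Jr(\hat\gamma)\le C\{\int_Jq(e)+\Phi(\gamma_0)\}=o_p(D)$. Finally $\hat P(J)\to P_0(J)$ in probability by (i), and $\tilde P(J)=P_N(J)+o_p(N^{-1/2})$ by Lemma 3. ∎

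## 4. COMPARISON WITH OTHER WORK

Existence and uniqueness for the two original penalties were proved by de Montricher, Tapia & Thompson (1975). Lemma 1 repeats them because we need the bound on $\theta$. Klonias (1982) obtained almost sure rates in several norms for the first-derivative penalty, and Klonias (1984) treated a wider class of penalties on the root density. Eggermont & LaRiccia (1999) compared the first-derivative estimate pointwise with a kernel estimate, and deduced $L^1$ rates like those of kernel estimates. They also gave Hellinger bounds. Kozdoba, Perets & Mannor (2023) proved consistency of an unnormalized version in any dimension, for densities of compact support.

These results concern the density itself, and the bounds they imply for $\Delta_N$ are nonparametric rates such as $N^{-2/5}$. We know of no earlier determination of the order of $\Delta_N$, or of a criterion for efficiency, for these estimates.

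Equivalence to the empirical distribution function is known for other estimates; see Kiefer & Wolfowitz (1976) for monotone densities and Giné & Nickl (2009) for wavelets. Bickel & Ritov (2003) discuss the general question of when a density estimate can be substituted efficiently into functionals. Shen (1997) gave sufficient conditions for the efficiency of smooth functionals of penalized likelihood estimates, and showed that efficiency can fail. The closest limit theorems are those of Nickl (2007) and Gach & Pötscher (2011). They maximize the likelihood over a Sobolev ball of densities on a bounded domain, and assume that $f_0$ is bounded away from zero. On the whole line no such assumption is possible, and Theorem 1 shows that the small values of $f_0$ can decide the answer.

Several of our devices are borrowed. Multiplicative perturbation of a likelihood is standard in the work on efficiency just cited. For $m=1$, (3) is the weak form of the differential equation behind the comparison of Eggermont & LaRiccia. Testing the Euler equation against the error is a familiar way to obtain Hellinger bounds, and in Appendix C we localize it with exponential weights in the manner of Agmon (1982).

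We do not treat multivariate densities, arbitrary penalty functionals, or maximization over functions $\gamma$ whose signs at the observations may differ.

## 5. CHOICE OF THE PENALTY, AND EXAMPLES

Let $\ell(\epsilon)=|\{f_0>\epsilon\}|$ and $\rho(\epsilon)=\int\min(f_0,\epsilon)=\int_0^\epsilon\ell(t)\,dt$.

**COROLLARY.** *Let the weights be fixed and let $\Phi(\gamma_0)<\infty$. Then $\Delta_N$ has exact order $N^{-1/2}+\rho(N^{-(2m-1)/(2m)})$, and $\hat F$ is efficient if and only if*
$$
\ell(\epsilon)=o(\epsilon^{-(m-1)/(2m-1)})\qquad(\epsilon\to0). \tag{13}
$$
*For $m=1$ this never holds, and $\Delta_N=O_p(N^{-1/2})$ if and only if $|\{f_0>0\}|<\infty$. For $m\ge2$ it holds whenever $E|x_1|^{m/(m-1)}<\infty$.*

**Proof.** Here $h$ is of order $N^{-1/(2m)}$. Since $\rho$ is concave and increasing, with $\rho(0)=0$, constant factors in its argument do not affect its order. Theorem 1 therefore gives the rate, and shows that efficiency is equivalent to $\rho(\epsilon)=o(\epsilon^{m/(2m-1)})$. This is equivalent to (13), by integration in one direction and by $\epsilon\ell(\epsilon)\le\rho(\epsilon)$ in the other. For $m=1$, use $\rho(\epsilon)/\epsilon\to|\{f_0>0\}|>0$. For $m\ge2$, use $\rho(\epsilon)\le2t\epsilon+\operatorname{pr}(|x_1|>t)$ with $t=\eta\epsilon^{-(m-1)/(2m-1)}$ and $\eta$ arbitrarily small. ∎

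Table 1. *Exact order of $\Delta_N$ for fixed $\alpha$ and $\beta$*

| True density | $\beta=0<\alpha$ | $\beta>0$ |
|---|---|---|
| Bounded support, finite penalty | $N^{-1/2}$, not efficient | $N^{-1/2}$, efficient |
| Normal | $(\log N/N)^{1/2}$ | $N^{-1/2}$, efficient |
| Student's $t_\nu$, $\nu>2$ | $N^{-\nu/(2\nu+2)}$ | $N^{-1/2}$, efficient |
| Student's $t_2$ | $N^{-1/3}$ | $N^{-1/2}$, not efficient |
| Cauchy | $N^{-1/4}$ | $N^{-3/8}$ |

Good & Gaskins preferred $\beta>0$ on the evidence of their numerical examples, and the table gives a further reason for doing so.

Varying the weights cannot always restore efficiency. Student's densities satisfy (H2), and $\rho(\epsilon)$ is of order $\epsilon^{\nu/(\nu+1)}$. Also $s/N\ge h^{2m}$ for $h\le1$, with equality when only $\alpha_m$ is nonzero. Among all sequences of weights satisfying (6), the smallest order of $\delta_N$ is therefore
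$$
N^{-2m\nu/\{2m+(2m+1)\nu\}} .
$$
An efficient choice exists exactly when $\nu>2m/(2m-1)$. For the Cauchy density no order $m$ and no such weights give $\Delta_N=O_p(N^{-1/2})$. The best rate with $m=2$ is $N^{-4/9}$.

## 6. A CORRECTED ESTIMATE

The density $\tilde f$ in (4) returns the displaced probability to the places where the roughness was incurred. It needs no further optimization, though it can be less smooth than $\hat f$ because it contains derivatives of $\hat\gamma$. Put
$$
L=\log N,\qquad p=\sup_t\int_t^{t+h}f_0,\qquad b=\sup_t\int_t^{t+h}r(\gamma_0).
$$

**THEOREM 2.** *If $\gamma_0\in H^m$, then for all weights and all $N\ge3$,*
$$
E\|\tilde F-F_N\|_\infty\le C\Big[\Big\{\frac{p(L+b)}N\Big\}^{1/2}+\frac{L+b}N\Big], \tag{14}
$$
$$
E\|\tilde f^{1/2}-\gamma_0\|^2\le C\{D+\Phi(\gamma_0)\}/N. \tag{15}
$$
*Under (6) and (H1), $\tilde F$ is efficient, whatever the tails of $f_0$. For fixed weights the bound (14) is $O(N^{-1/2-1/(4m)}\sqrt{\log N})$.*

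**Proof.** Inequality (14) is proved in Appendix D, and efficiency is the first part of Lemma 3. For fixed weights, $p=O(N^{-1/(2m)})$ and $b=O(1)$. By (4), $|\tilde f^{1/2}-\gamma_0|\le|e|+\{r(\hat\gamma)/N\}^{1/2}$, so (15) follows from Lemma 2. ∎

## APPENDIX A. Inequalities on an interval of length $h$

Let $I$ have length $h$ and let $v\in H^m$. The usual interpolation inequality, after rescaling, is
$$
h^{2i}\int_I(v^{(i)})^2\le C\int_I\{v^2+h^{2k}(v^{(k)})^2\}\qquad(0\le i\le k\le m).
$$
Multiplication by $\alpha_kh^{-2k}\le N$ gives $\alpha_kh^{2(i-k)}\int_I(v^{(i)})^2\le C\int_Iq(v)$. For at least one $k$ we have $\alpha_k=Nh^{2k}$. Using this $k$, together with $h\sup_Iv^2\le\int_I(v^2+2h|vv'|)$, we obtain
$$
Nh\sup_Iv^2+Nh^2\int_Iv'^2\le C\int_Iq(v). \tag{A1}
$$
For the same $k$, Taylor's theorem provides a polynomial $\pi$ of degree less than $m$ with
$$
N\int_I(v-\pi)^2\le C\int_Ir(v). \tag{A2}
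$$

Suppose that $|\psi^{(i)}|\le ah^{-i}$ on $I$ for $1\le i\le m$. Leibniz's rule gives
$$
\sum_k\alpha_k\int_I\{(\psi v)^{(k)}-\psi v^{(k)}\}^2\le Ca^2\int_Iq(v).
$$
If also $|\psi|\le a$ on $I$, it follows that
$$
\int_Iq(\psi v)\le Ca^2\int_Iq(v). \tag{A3}
$$
Without this last condition, Schwarz's inequality shows that the contribution of $I$ to $R_\psi(v_1,v_2)$ is in absolute value at most
$$
Ca\Big\{\int_Ir(v_1)\int_Iq(v_2)\Big\}^{1/2}. \tag{A4}
$$

From now on $I_j=[jh,(j+1)h)$, for integers $j$.

## APPENDIX B. Proof of Lemma 1

For $t\ge1$ put
$$
Q_t(v_1,v_2)=N\int v_1v_2+tB(v_1,v_2),\qquad\omega_t(v)=2\sum_i\log v(x_i)-Q_t(v,v).
$$
The form $Q_t$ is an equivalent inner product on $H^m$, and point evaluations are continuous. On the closed convex cone $\mathcal C$, the functional $\omega_t$ is thus weakly upper semicontinuous, is strictly concave where finite, and tends to $-\infty$ with the norm. It has a unique maximizer $u_t$, which is positive at the observations.

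The variation $u_t+\epsilon v$, with $\epsilon>0$, gives
$$
\sum_iv(x_i)/u_t(x_i)\le Q_t(u_t,v)\qquad(v\in\mathcal C). \tag{B1}
$$
The variation $(1+\epsilon\psi)u_t$ is admissible for small $\epsilon$ of either sign, and gives equality for $v=\psi u_t$. In particular $Q_t(u_t,u_t)=N$, so $\|u_t\|\le1$.

Let $d=u_{t'}-u_t$. Apply (B1) at $t$ with $v=u_{t'}$, and at $t'$ with $v=u_t$. Since $z+z^{-1}\ge2$ for $z>0$, addition gives $Q_t(u_t,d)-Q_{t'}(u_{t'},d)\ge0$. Hence
$$
Q_t(d,d)\le(t-t')B(u_{t'},d)\le|t-t'|\{NQ_t(d,d)\}^{1/2},
$$
so $u_t$ is continuous in $t$.

We next show that $\|u_t\|\ge c$. As $c$ is not to depend on the weights, we may absorb $t$ into them and take $t=1$. Put $a_j=\sup_{I_j}|u_1|$. By (A1), $h\|u_1'\|\le C$, and so
$$
h\sum_ja_j^2\le\|u_1\|^2+2h\|u_1\|\,\|u_1'\|\le C\|u_1\|.
$$
Fix a smooth $\chi\ge0$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Then $v(x)=\sum_ja_j\chi(x/h-j)$ belongs to $\mathcal C$, and satisfies $v\ge u_1$ and $\int q(v)\le CNh\sum a_j^2$. By (B1),
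$$
N\le Q_1(u_1,v)\le CN\|u_1\|^{1/2},
$$
as required.

By continuity there is a $\theta\in[1,c^{-2}]$ with $\theta\|u_\theta\|^2=1$. For every $\gamma\in\mathcal C$ of unit norm,
$$
\omega_\theta(\gamma/\sqrt\theta)=\omega(\gamma)-N\log\theta-N/\theta .
$$
Therefore $\hat\gamma=\sqrt\theta\,u_\theta$ is the unique constrained maximizer of $\omega$. Finally $Q_\theta(u_\theta,u_\theta)=N$ reads $N/\theta+\hat\Phi=N$. ∎

## APPENDIX C. A local bound for the error, and proof of Lemma 2

For $\lambda\ge1$ let $G=\{Nhf_0\ge\lambda\}$. Let $K_j$ be the number of observations in $I_j\setminus G$, and define the signed measure
$$
\xi(J)=\sum_{x_i\in J\cap G}\frac1{\gamma_0(x_i)}-N\int_{J\cap G}\gamma_0 .
$$
Put
$$
\Xi_j^2=\frac1{Nh}\Big[\xi(I_j)^2+\frac1h\int_{I_j}\xi\{I_j\cap(t,\infty)\}^2dt\Big],\qquad Z_j=K_j+EK_j+\Xi_j^2,
$$
$$
\mathcal E_j=\int_{I_j}q(e),\qquad b_j=\int_{I_j}r(\gamma_0).
$$

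*A bound valid for every sample.* We show that, for some $\kappa>0$ depending only on $m$,
$$
\mathcal E_n\le C\sum_j\exp(-\kappa|j-n|)(Z_j+b_j)\qquad\text{for all integers }n. \tag{C1}
$$
If $\gamma_0\in H^{2m}$, the same holds with $b_j$ replaced by $b_j'=N^{-1}\int_{I_j}(\mathcal A\gamma_0)^2$, where $\mathcal A$ is given by (12).

On $I_j$ write $v(x)=v(jh)+\int_{jh}^xv'$. Then (A1) gives
$$
\Big|\int_{I_j}v\,d\xi\Big|\le C\,\Xi_j\Big\{\int_{I_j}q(v)\Big\}^{1/2}. \tag{C2}
$$
Let $w(x)=\operatorname{sech}\{\kappa(x/h-n)\}$, with $0<\kappa\le1$, and let $w_j=w(jh)$. On $I_j$ we have $w_j/3\le w\le3w_j$ and $|w^{(i)}|\le C\kappa w_jh^{-i}$ for $1\le i\le m$.

Subtract (2) with $v=w\gamma_0$ from the equality for $v=wu$. Since $u(x_i)>0$, and $1-z\le\min(1,z^{-1}-1)$ for $z>0$, we get
$$
N\int wue+\theta B(u,we)\le\sum_iw(x_i)\Big\{1-\frac{\gamma_0(x_i)}{u(x_i)}\Big\}\le\sum_{x_i\notin G}w(x_i)+\sum_{x_i\in G}\frac{w(x_i)e(x_i)}{\gamma_0(x_i)} .
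$$
On substituting $u=\gamma_0+e$, this becomes
$$
\int w\{Ne^2+\theta r(e)\}\le\sum_{x_i\notin G}w(x_i)+\int we\,d\xi-N\int_{G^c}w\gamma_0e-\theta B(\gamma_0,we)-\theta R_w(e,e).
$$
Use (C2), (A3), (A4), Schwarz's inequality and $1\le\theta\le C$. Taking the five terms in order, we find
$$
\sum_jw_j\mathcal E_j\le C\sum_jw_j\big\{K_j+\Xi_j\mathcal E_j^{1/2}+(\mathcal E_j\,EK_j)^{1/2}+(b_j\mathcal E_j)^{1/2}+\kappa\mathcal E_j\big\}.
$$
The left side is finite. Choose $\kappa$ so small that the last term can be absorbed into it, and apply the arithmetic-geometric mean inequality to the three middle terms. This proves (C1). If $\gamma_0\in H^{2m}$, then $B(\gamma_0,we)=\int we\,\mathcal A\gamma_0$, which allows $b_j'$ in place of $b_j$.

*Moments when $\lambda=1$.* In this case $D(I_j)=EK_j+|I_j\cap G|/h\le1$. Since $\xi(J)$ has mean zero and variance at most $N|J\cap G|$,
$$
EZ_j\le2D(I_j)\le2. \tag{C3}
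$$
The variable $\sum K_j$ is binomial, with variance at most $D$.

From its definition, $\sum\Xi_j^2=\|\sum_i\bar y_i\|^2$, where $\bar y_i=y(x_i)-Ey(x_i)$ and $y$ takes values in a Hilbert space. The inner product $\langle y(x),y(x')\rangle$ vanishes unless $x$ and $x'$ lie in the same set $I_j\cap G$. When they do, it lies between $0$ and $2/\{Nh\gamma_0(x)\gamma_0(x')\}\le2$. Consequently
$$
\begin{aligned}
\operatorname{var}\Big(\sum_j\Xi_j^2\Big)&=N\operatorname{var}\|\bar y_1\|^2+2N(N-1)E\langle\bar y_1,\bar y_2\rangle^2\\
&\le8NE\|y(x_1)\|^2+2N^2E\langle y(x_1),y(x_2)\rangle^2\\
&\le16D+8\sum_jD(I_j)^2\le24D .
\end{aligned}
$$
Thus $\sum Z_j$ has mean at most $2D$. By Chebyshev's inequality it is at most $3D$ with probability at least $1-C/D$.

Summing (C1) over $n$ gives $\int q(e)\le C\{\sum Z_j+\Phi(\gamma_0)\}$. Also $\hat\Phi=\theta\Phi(u)\le C\{\int q(e)+\Phi(\gamma_0)\}$. This proves the first assertion of Lemma 2. For the others, sum (C1) over the $O(h^{-1})$ intervals $I_n$ that meet $J$. Then use (C3), together with $\sum b_j=O(s)$ or $\sum b_j'=O(s^2/N)$. ∎

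## APPENDIX D. Proofs of (14) and Lemma 3

*A maximal inequality.* Let $0\le g\le1$ be measurable and let $V\ge L$. Then
$$
E\sup_J\Big\{N\int_Jg\,d(P_N-P_0)\Big\}^2\le CVL, \tag{D1}
$$
where $J$ ranges over intervals with $N\int_Jg^2f_0\le V$. To see this, cut the line into $N$ intervals of $P_0$-probability $1/N$. Each $J$ lies between two unions of consecutive pieces whose probabilities differ by at most $2/N$. The supremum of the absolute values is therefore at most $2$ plus the largest absolute value of at most $N^2$ centred sums. Each sum has independent terms bounded by one, and variance at most $V+2$. Bernstein's inequality and a union bound give (D1).

Now take $\lambda=L$ in Appendix C, and consider intervals of length at most $h$. We may apply (D1), with $V=L$, to $g=1_{G^c}$ and to $g=1_G\{L/(Nhf_0)\}^{1/2}$. Since $EK_j\le L$, this gives $E\sup_jZ_j\le CL$. By (C1),
$$
E\sup_j\mathcal E_j\le C(L+b), \tag{D2}
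$$
and $b$ can here be replaced by $O(s^2/N)$ if $\gamma_0\in H^{2m}$. Let $W$ be the supremum of $N|(P_N-P_0)(J)|$ over the same intervals. Taking $g=1$ and $V=Np+L$ in (D1) gives
$$
EW\le C\{(NpL)^{1/2}+L\}. \tag{D3}
$$

*The distribution function.* Fix a smooth nonincreasing $\zeta$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put $\psi_j(x)=\zeta(x/h-j)$ and $\tau_j=R_{\psi_j}(\gamma_0,\gamma_0)$. By (A4),
$$
|\tau_j|\le C\{(Npb)^{1/2}+b\}. \tag{D4}
$$
For $t\in I_j$, the function $g=1_{(-\infty,t]}-\psi_j$ vanishes outside $I_j$, is bounded by one in absolute value, and has total variation at most two. By (5),
$$
N(\tilde F-F_N)(t)=-\theta R_{\psi_j}(u,u)+N\int g(\tilde f-f_0)-N(P_N-P_0)g .
$$
In absolute value, the last term is at most $2W$. By (4), the middle term is at most
$$
\int_{I_j}\{2N\gamma_0|e|+Ne^2+\theta r(u)\}\le C\{(Np\mathcal E_j)^{1/2}+\mathcal E_j+b\}.
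$$
By (A4), the same bound holds for $R_{\psi_j}(u,u)-\tau_j=R_{\psi_j}(\gamma_0,e)+R_{\psi_j}(e,u)$. Hence
$$
|N(\tilde F-F_N)(t)+\theta\tau_j|\le C\{(Np\mathcal E_j)^{1/2}+\mathcal E_j+b+W\}\qquad(t\in I_j). \tag{D5}
$$
Inequality (14) follows from (D2)–(D5).

*Proof of Lemma 3.* Since $\gamma_0$ is bounded, $p=O(h)$. Since $\sum_k(\gamma_0^{(k)})^2$ is integrable and $h\to0$, we have $b=o(s)$. Moreover
$$
(NhL)^{1/2}=o(\sqrt N+s). \tag{D6}
$$
This is clear when $h\le L^{-2}$, and otherwise $s\ge NL^{-4m}$ by (7).

Under (H1), $s=O(N^{1/3})$ and $pb=o(1)$. Thus (14) and (D6) give the first assertion.

Under (H2), put $\Gamma=-\theta\tau_j/N$ on $I_j$. Partial integration gives
$$
\tau_j=\int\psi_j\{\gamma_0\mathcal A\gamma_0-r(\gamma_0)\}.
$$
The expression in braces has $L^1$ norm $O(s)$, and $\psi_j(x)$ increases from $0$ to $1$ as $j$ runs through the integers. Therefore $\Gamma(-\infty)=0$ and $\mathrm{TV}(\Gamma)=O(s/N)$. Finally (D5), (D3) and the second form of (D2) give
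$$
N\,E\|\tilde F-F_N-\Gamma\|_\infty=O\{(NhL)^{1/2}+h^{1/2}s+L+s^2/N+b\}=o(\sqrt N+s).\qquad∎
$$

## APPENDIX E. A lower bound for the roughness: proof of Lemma 4

Fix a smooth nonzero $\phi$, with compact support in $(0,1)$ and $|\phi|\le1$, that is orthogonal to all polynomials of degree at most $2m-2$. A multiple of the $(2m-1)$th derivative of a smooth bump will do. Put $\phi_t(x)=\phi\{(x-t)/h\}$ and, with $I=[t,t+h]$,
$$
S_t=\sum_i\phi_t(x_i),\quad V_t=\sum_i\phi_t(x_i)^2,\quad n_t=EV_t,\quad M_t=N\int_Iu^2,\quad\mu_t=\int_Ir(\hat\gamma).
$$

*Fluctuations of the sample force roughness.* For $\psi=\phi_t$ or $\psi=\phi_t^2$, (3) and (A4) give
$$
\Big|\sum_i\psi(x_i)-N\int\psi u^2\Big|\le C\{(\mu_tM_t)^{1/2}+\mu_t\}. \tag{E1}
$$
By (A2) there is a polynomial $\pi$ of degree less than $m$ with $N\int_I(u-\pi)^2\le C\mu_t$. Since $\int\phi_t\pi^2=0$, we have $\int\phi_tu^2=\int\phi_t(u-\pi)(u+\pi)$. Hence (E1) and Schwarz's inequality give
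$$
|S_t|\le C\{(\mu_tM_t)^{1/2}+\mu_t\}.
$$
All norms on the polynomials of degree less than $m$ are equivalent, so $\int_I\pi^2\le C\int\phi_t^2\pi^2$. Using (E1) again,
$$
M_t\le CN\int\phi_t^2u^2+C\mu_t\le C\{V_t+(\mu_tM_t)^{1/2}+\mu_t\}.
$$
Thus $M_t\le C(V_t+\mu_t)$, and
$$
|S_t|\le C\{(\mu_tV_t)^{1/2}+\mu_t\}. \tag{E2}
$$

Let $T$ be the set of $t$ for which $[t,t+h]$ meets $U$, and put
$$
Y_1=\frac1h\int_T\frac{|S_t|\,dt}{(1+n_t)^{1/2}},\qquad Y_2=\frac1h\int_T\frac{V_t\,dt}{1+n_t},\qquad\Lambda=EY_2=\frac1h\int_T\frac{n_t\,dt}{1+n_t}\le N .
$$
By (E2) and Fubini's theorem, for every $\eta>0$,
$$
Y_1\le\eta Y_2+C(1+\eta^{-1})\int_{U^h}r(\hat\gamma). \tag{E3}
$$

*The size of $\Lambda$.* Let $a=\int\phi^2\le1$. The function $\phi_t(x)^2/(ah)$ is a probability density in $x$ and also in $t$. By Jensen's inequality,
$$
\frac{n_t}{1+n_t}\ge\frac12\min(1,n_t)\ge\frac12\int\frac{\phi_t(x)^2}{ah}\min\{1,aNhf_0(x)\}\,dx .
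$$
If $x\in U$ and $\phi_t(x)\ne0$, then $t\in T$. Integration over $T$ therefore gives $\Lambda\ge\frac12aD(U)$.

*The mean of $Y_1$.* Put $z=ES_t^2=n_t+N(N-1)(P_0\phi_t)^2\ge n_t$. Both $(ES_t)^2$ and $\operatorname{var}S_t$ are at most $z$, and the centred summands are bounded by two. Hence
$$
ES_t^4\le8z^2+8(3z^2+4z)=32z(1+z).
$$
Hölder's inequality gives $z\le(E|S_t|)^{2/3}(ES_t^4)^{1/3}$, so that
$$
E|S_t|\ge\frac{z}{\{32(1+z)\}^{1/2}}\ge\frac{n_t}{\{32(1+n_t)\}^{1/2}} .
$$
Therefore $EY_1\ge\Lambda/6$.

*The variances.* The Efron–Stein inequality states that $\operatorname{var}Y\le\sum_iE(Y-Y^{(i)})^2$ whenever $Y^{(i)}$ is a function of the observations other than $x_i$ (Boucheron, Lugosi & Massart, 2013, Theorem 3.1). Delete the $i$th term from $S_t$ and $V_t$, leaving $n_t$ unchanged. This alters $Y_1$ and $Y_2$ by at most
$$
\frac1h\int_T\frac{|\phi_t(x_i)|}{(1+n_t)^{1/2}}\,dt\le\Big\{\frac1h\int_T\frac{\phi_t(x_i)^2}{1+n_t}\,dt\Big\}^{1/2},
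$$
because the integrand vanishes outside an interval of length $h$. Both variances are thus at most $\Lambda$.

By Chebyshev's inequality, $Y_1\ge\Lambda/12$ and $Y_2\le2\Lambda$ with probability at least $1-C/\Lambda$. On this event, (E3) with $\eta=1/48$ gives $\int_{U^h}r(\hat\gamma)\ge c\Lambda\ge cD(U)$. ∎

## REFERENCES

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

Bickel, P. J. & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–53.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

de Montricher, G. F., Tapia, R. A. & Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3**, 1329–48.

Eggermont, P. P. B. & LaRiccia, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27**, 1600–15.

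Gach, F. & Pötscher, B. M. (2011). Non-parametric maximum likelihood density estimation and simulation-based minimum distance estimators. arXiv:1012.3851.

Giné, E. & Nickl, R. (2009). Uniform limit theorems for wavelet density estimators. *Ann. Probab.* **37**, 1605–46.

Good, I. J. & Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255–77.

Kiefer, J. & Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **34**, 73–85.

Klonias, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10**, 811–24.

Klonias, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12**, 1263–84.

Kozdoba, M., Perets, B. & Mannor, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

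Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Relat. Fields* **138**, 411–49.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25**, 2555–91.

*Some key words:* Asymptotic efficiency; Brownian bridge; Density estimation; Heavy tails; Interval probabilities; Penalized likelihood; Roughness penalties.
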